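\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HH}{\mathsf{H}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Backtesting Expected Shortfall under Omitted Long Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orthogonal backtests of Expected Shortfall (ES) allow a forecaster to omit
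predictive information, provided that the data are weakly dependent. We
determine how persistent an omitted component can be. To a $\beta$-mixing
model with polynomial exponent $\mu>2$ we add an unobserved, independent
fractional Gaussian noise with memory parameter $d\in(0,1/2)$. We maintain a
linear Value-at-Risk model, bounded predictors of polynomial dimension,
bounded sparsity, and a fixed bounded test function. For $d<1/4$, the
orthogonal Lasso backtest with a fixed estimation window keeps its oracle
equivalence and its root-$T$ accuracy. For $d\ge1/4$, no backtest has root-$T$
accuracy uniformly over the model. The minimax separation rate is
$\sqrt{\log T/T}$ at $d=1/4$ and $T^{-(1+\mu-2d)/(1+2\mu)}$ above it. The lower
bound arises because long memory hides rare level shifts, which move ES through
its curvature. A corrected statistic attains the bound given $\mu$ and an upper
bound on $d$. For $d>1/4$, its worst-case error is polynomially smaller than
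that of the oracle score average.
\end{abstract}

\noindent\textit{Keywords:} Expected Shortfall; Forecast evaluation; Long
memory; Minimax testing; Neyman-orthogonal scores.\par
\noindent\textit{JEL:} C12; C14; C22; C52.

\section{Introduction}\label{sec:intro}

Every model of downside risk leaves something out. Some omitted components,
such as trend growth or the general level of volatility, move very slowly.
Their omission need not make a forecast wrong: Value-at-Risk (VaR) and Expected
Shortfall (ES) can still be correct given the predictors that the forecaster
uses. It does affect how much a finite sample reveals about whether they are
correct.

\citet{DEP2026}, henceforth DEP, construct Neyman-orthogonal ES backtests for
high-dimensional models. Their null hypothesis conditions only on the
forecaster's predictors, so omitted dynamics are allowed and are handled by a
long-run variance. Their results for the Lasso require the data to be
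$\beta$-mixing with coefficients of order $j^{-\mu}$, $\mu>2$. This paper asks
how far that restriction on dependence can be relaxed, either for their
statistic or for any other backtest.

We keep the mixing model and add to the outcome an independent, unobserved
fractional Gaussian noise with memory parameter $d\in(0,1/2)$. VaR is linear,
the predictors and the test function are bounded, the dimension is polynomial
in the sample size $T$, and sparsity is bounded. In this model the minimax rate
for detecting a violation of the backtesting moment is
\begin{equation}\label{eq:rate}
\delta_T\asymp
\begin{cases}
T^{-1/2}, & d<1/4,\\[2pt]
(T^{-1}\log T)^{1/2}, & d=1/4,\\[2pt]
T^{-(1+\mu-2d)/(1+2\mu)}, & d>1/4.
\end{cases}
\end{equation}

Our first contribution extends DEP's procedure to $d<1/4$. Residualizing the
test function, which is meant to remove estimation effects, also removes the
first-order effect of the omitted component. With a fixed estimation window,
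the Lasso backtest therefore remains oracle equivalent and root-$T$ accurate,
although the VaR hits have long memory. The second-order effect survives. For
$d>1/4$ it can make the test reject a correct model with probability tending to
one, even when the true VaR, ES and projection are supplied.

Our second contribution is the lower bound in \eqref{eq:rate}, which applies to
all tests. It holds with one discrete predictor, constant VaR, and a known law
for the long-memory component. The alternative contains level shifts that are
rare enough to respect the mixing condition and small enough to be hidden by
the long-memory noise. They leave the conditional mean unchanged, but they
lower ES in proportion to the conditional density at VaR.

Our third contribution is a statistic that attains \eqref{eq:rate} for
$d\ge1/4$. It estimates how the realized path of the omitted component has
distorted the empirical distribution, and it undoes that distortion. The oracle
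score average has error of order $T^{-(1-2d)}$ for $d>1/4$, so oracle
equivalence is no longer the right objective there. For $d=0.4$ and $\mu=3$,
the oracle rate is $T^{-1/5}$ and the optimal rate is $T^{-16/35}$.

Our work draws on two literatures. In high-dimensional ES forecasting,
\citet{Barendse2023} and DEP work under polynomial $\beta$-mixing and give
sufficient conditions; the orthogonal score used here is DEP's.
\citet{DebMukherjee2024} bound empirical processes when the mixing coefficients
are not summable. Their bounds concern ordinary sample averages, which in our
problem are not optimal.

For functions of Gaussian long-memory processes, the transition at $d=1/4$ for
Hermite rank two is classical \citep{Taqqu1975,BreuerMajor1983,Hosking1996}.
It is also known that estimating a location parameter removes the leading term
of the empirical process of \citet{DehlingTaqqu1989}; see
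\citet{BeranGhosh1991}, \citet{Kulik2009} and \citet{KoulSurgailis2010}. Our
first contribution adapts that idea to orthogonal scores. These papers describe
particular statistics, and they leave open whether the slow rate beyond $d=1/4$
is unavoidable. We show that only part of the loss is. Minimax rates under long
memory are known for a regression function \citep{HallHart1990} and for the
memory parameter \citep{GRS1997}. To our knowledge, the rate \eqref{eq:rate},
its lower bound and the correction that attains it are new. Three ingredients
have precedents: the second-moment method for mixtures
\citep{IngsterSuslina2003}, the resemblance between long memory and rare regime
changes \citep{DieboldInoue2001}, and the use of characteristic functions to
separate a Gaussian component from rare large movements
\citep{JacodTodorov2014}.

Section~\ref{sec:setup} describes the model and the two backtests.
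Section~\ref{sec:theory} states the upper and lower bounds, and
Section~\ref{sec:conclusions} concludes. All proofs are in the Appendix.

\section{Backtesting ES with an Omitted Persistent Component}\label{sec:setup}

\subsection{Set-up and target}

We observe $\{(Y_{t+1},X_t):t=0,\ldots,T-1\}$, where $X_t\in\mathbb R^{p_T}$
has first coordinate one and
\begin{equation}\label{eq:model}
Y_{t+1}=u_{t+1}+\xi_t .
\end{equation}
Neither summand is observed. The process $\xi$ is fractional Gaussian noise: it
is centered, stationary and Gaussian, with
$\Cov(\xi_0,\xi_j)=\sigma^2\varrho_d(j)$ and
\[
\varrho_d(j)=\tfrac12\bigl(|j+1|^{2d+1}-2|j|^{2d+1}+|j-1|^{2d+1}\bigr).
\]
We write $h=1/2-d$, so that $\varrho_d(j)\asymp(1+|j|)^{-2h}$.

\paragraph{Tail risk and the backtesting moment.}
Fix $\alpha\in(0,1)$. Let $\VaR_\alpha(x)$, $\ES_\alpha(x)$ and
$f(\cdot\mid x)$ be the $\alpha$-quantile, the lower-tail mean and the density
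of $Y_{t+1}$ given $X_t=x$. The pseudo-outcome is
\[
U(q,y)=q-\alpha^{-1}(q-y)_+ .
\]
The map $q\mapsto\E[U(q,Y_{t+1})\mid X_t=x]$ is maximized at $\VaR_\alpha(x)$,
where it equals $\ES_\alpha(x)$. Let $w$ be a given scalar test function. Let
$\beta_0$ and $\rho_0$ be the coefficients of the linear projections of
$\ES_\alpha(X_t)$ and $w(X_t)$ on $X_t$, and put
\[
q_{0t}=\VaR_\alpha(X_t),\qquad e_{0t}=X_t'\beta_0,\qquad
k_{0t}=w(X_t)-X_t'\rho_0,\qquad
\varepsilon_{t+1}=U(q_{0t},Y_{t+1})-e_{0t}.
\]
DEP's oracle score and its mean are
\[
S_{t+1}=k_{0t}\varepsilon_{t+1},\qquad
\theta=\E S_{t+1}=\E[k_{0t}\ES_\alpha(X_t)].
\]
The null hypothesis is $\ES_\alpha(X_t)=e_{0t}$ almost surely. It implies
$\theta=0$, and we measure departures by $|\theta|$.

\begin{assumption}[Model]\label{ass:model}
The constants $d\in(0,1/2)$, $\mu>2$, $\bar q>4$, $s$ and $C_0$ do not depend
on $T$, and $2\le p_T\le T^{C_0}$.
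\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The process $(X_t,u_{t+1})$ is strictly stationary, independent of $\xi$,
and $\beta$-mixing with $\beta(j)\le C_0j^{-\mu}$. Also
$C_0^{-1}\le\sigma\le C_0$.
\item Almost surely, $\|X_t\|_\infty$, $|w(X_t)|$ and
$\E[|u_{t+1}|^{\bar q}\mid X_t]$ are at most $C_0$. The eigenvalues of
$\Sigma=\E[X_tX_t']$ are at least $C_0^{-1}$.
\item $q_{0t}=X_t'\gamma_0$. Each of $\gamma_0,\beta_0,\rho_0$ has at most $s$
nonzero slopes and $\ell_1$ norm at most $C_0$.
\end{enumerate}
\end{assumption}

Let $\mathcal M_T$ be the set of laws satisfying Assumption~\ref{ass:model},
and let $\mathcal M_T^0$ be the subset satisfying the null. Stochastic orders
are uniform over $\mathcal M_T$. The letters $c$ and $C$ denote positive
constants that do not depend on $T$ or on the law, and
$\|v\|_\Sigma^2=v'\Sigma v$. We define
\begin{equation}\label{eq:delta}
m=\lceil T^{1/(1+2\mu)}\rceil,\qquad
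\delta_T=\Bigl(\frac1T\sum_{j=1}^{m}j^{-4h}\Bigr)^{1/2},
\end{equation}
which has the order given in \eqref{eq:rate}.

\subsection{The orthogonal score under long memory}

Split the sample as $T=R+P$, with $R,P\asymp T$. Let $\bar S_P$ be the average
of the oracle score over the last $P$ dates.

\begin{proposition}[Expansion of the oracle score]\label{prop:rank}
Under Assumption~\ref{ass:model},
\[
\bar S_P=\theta-\frac{\E[k_{0t}f(q_{0t}\mid X_t)]}{2\alpha}\,
\frac1P\sum_{t=R}^{T-1}(\xi_t^2-\sigma^2)
+O_p\Bigl(\Bigl\{\frac1P\sum_{j=1}^Pj^{-6h}\Bigr\}^{1/2}\Bigr).
\]
\end{proposition}

No term is linear in $\xi_t$, because its coefficient would be $\E k_{0t}=0$.
Without residualization that coefficient is $\E w(X_t)$. The quadratic term has
standard deviation of order $(T^{-1}\sum_{j\le T}j^{-4h})^{1/2}$, unless the
instrument is orthogonal to the conditional density at VaR. In
\eqref{eq:delta}, the same sum stops at lag $m$.

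\paragraph{The Lasso backtest.}
Following DEP's fixed scheme, use the first $R$ observations to compute three
fits: $\widehat\gamma$ by $\ell_1$-penalized quantile regression,
$\widehat\beta$ by Lasso regression of $U(X_t'\widehat\gamma,Y_{t+1})$ on
$X_t$, and $\widehat\rho$ by Lasso regression of $w(X_t)$ on $X_t$. Each fit
minimizes the average loss plus $\lambda_T$ times the $\ell_1$ norm of the
slopes. We take $\lambda_T=T^{-1/4}/\log T$. Let $\widehat S_P$ be the average
over the last $P$ dates of
\[
\{w(X_t)-X_t'\widehat\rho\}\{U(X_t'\widehat\gamma,Y_{t+1})-X_t'\widehat\beta\}.
\]
The test statistic is $J_P=P\widehat S_P^2/\widehat\Omega$, where
$\widehat\Omega$ is the Bartlett long-run variance estimator with
$\lfloor\log P\rfloor$ lags.

\subsection{A corrected backtest}\label{sec:corrected}

To motivate the correction, write $G(y)=\E g(X_t,Y_{t+1}+y)$ for a function
$g$. Under long memory, the sample average of $g$ is close to
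$\sum_rG^{(r)}(0)W_r/r!$, where $W_r$ is the $r$th sample Hermite moment of
$\xi$. The random numbers $W_r$ are the same for every $g$. We estimate them up
to a translation of the outcome, which does not affect $\theta$. We then cancel
them by averaging $g$ over a few shifted copies of the data.

Fix an integer $K$ with $h(K+1)\ge\mu+1/2$. This requires only an upper bound
on $d$ that is below $1/2$, and it implies $K\ge5$ and $2h(K+1)>1$. We write
$\equiv$ for equality of power series in $z$ up to degree $K$. If $A$ is a
polynomial with $A(0)=1$, let $A^\circ$ be the polynomial of degree at most $K$
with
\[
A^\circ(z)\equiv e^{-A'(0)z}A(z).
\]

\noindent\textbf{Blocks.}
Let $n=\lfloor T/m\rfloor-2K$ and $N=nm$. Let $\bar Y_b$ be the mean of the
$b$th consecutive block of $m$ outcomes, and put
$\widehat\tau^2=n^{-1}\sum_{b=1}^n(\bar Y_{b+1}-\bar Y_b)^2$. Let $\omega$ be
the largest integer power of two not exceeding $1/\widehat\tau$, and set
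$\Theta_b=\exp(\ii\omega\bar Y_b)$, where $\ii^2=-1$.

\medskip\noindent\textbf{Memory estimation.}
For $l=1,\ldots,4$, let $M_l=\log|n^{-1}\sum_{b=1}^n\Theta_b/\Theta_{b+2l}|$.
Let $\widehat d\in(0,1/2)$ and $\widehat\kappa^2>0$ solve
\begin{equation}\label{eq:memory}
M_1-M_2=\widehat\kappa^2\{\varrho_{\widehat d}(2)-\varrho_{\widehat d}(4)\},
\qquad
M_3-M_4=\widehat\kappa^2\{\varrho_{\widehat d}(6)-\varrho_{\widehat d}(8)\}.
\end{equation}

\noindent\textbf{Corrected averages.}
Let $Q_j=n^{-1}\sum_{b=1}^n\prod_{l=0}^{j-1}\Theta_{b+2l}$, with $Q_0=1$. Let
$\widehat A$ be the polynomial of degree at most $K$ such that
\begin{equation}\label{eq:interp}
\widehat A(\ii j)=\frac{Q_j}{Q_1^{\,j}}
\exp\Bigl\{\widehat\kappa^2\sum_{l=1}^{j-1}(j-l)\varrho_{\widehat d}(2l)\Bigr\},
\qquad j=0,\ldots,K.
\end{equation}
Taking real parts coefficient by coefficient, define $\nu_0,\ldots,\nu_K$ by
the Vandermonde system
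\begin{equation}\label{eq:weights}
\sum_{l=0}^K\nu_le^{lz}\equiv1/\operatorname{Re}\widehat A^\circ(z).
\end{equation}
The corrected average of a function $g(x,y)$ is
\[
\widehat\E g=\sum_{l=0}^K\nu_l\,\frac1N\sum_{t=0}^{N-1}g(X_t,Y_{t+1}+l/\omega).
\]

\noindent\textbf{Nuisance estimation and statistic.}
Let $\mathcal B_T$ be the set of vectors with entries in $T^{-1}\mathbb Z$, at
most $s$ nonzero slopes, and $\ell_1$ norm at most $C_0+2$. Optimizing over
$\mathcal B_T$, let
\begin{gather*}
\widetilde\gamma\in\arg\max_\gamma\widehat\E\,U(x'\gamma,y),\qquad
\widetilde\rho\in\arg\min_\rho\widehat\E\{w(x)-x'\rho\}^2,\\
\widetilde\beta\in\arg\min_\beta
\widehat\E\{(x'\beta)^2-2x'\beta\,U(x'\widetilde\gamma,y)\}.
\end{gather*}
The corrected statistic is
\[
\widetilde\theta=\widehat\E\bigl[\{w(x)-x'\widetilde\rho\}
\{U(x'\widetilde\gamma,y)-x'\widetilde\beta\}\bigr].
\]
If some step is undefined, we set $\widetilde\theta=0$. The proof shows that
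this happens with probability tending to zero.

\section{Asymptotic Theory}\label{sec:theory}

\subsection{The range of validity of the orthogonal backtest}

\begin{theorem}[The Lasso backtest]\label{thm:lasso}
Suppose Assumption~\ref{ass:model} holds.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $d<1/4$, then $\widehat S_P-\bar S_P=o_p(T^{-1/2})$ and
$\widehat S_P-\theta=O_p(T^{-1/2})$.
\item Suppose also that the null holds and that the law of the process
$(k_{0t},q_{0t},e_{0t},u_{t+1},\xi_t)$ does not depend on $T$. If $d<1/4$ and
$\Omega=\sum_{j\in\mathbb Z}\Cov(S_0,S_j)>0$, then $J_P\Rightarrow\chi_1^2$. If
$d>1/4$ and $\E[k_{0t}f(q_{0t}\mid X_t)]\ne0$, then the version of $J_P$
computed from the oracle scores diverges in probability.
\end{enumerate}
\end{theorem}

\subsection{A lower bound for all backtests}

\begin{theorem}[Undetectable departures]\label{thm:lower}
Let $w(x)=x_2^2$, and let $C_0$ be sufficiently large given
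$(\alpha,d,\mu,\bar q)$. There is $c>0$ such that the following holds for all
large $T$ and every $a\in(0,1/4]$. There are laws $\Pp_0\in\mathcal M_T^0$ and
$\Pp_1\in\mathcal M_T$ with
\[
|\theta(\Pp_1)|\ge ca\delta_T
\]
under which the distributions of the observed sample differ by at most $3a$ in
total variation. The two laws have the same independent and identically
distributed (iid) predictors and the same law for $\xi$. Each has constant VaR.
\end{theorem}

Thus a test that detects all departures of some order $o(\delta_T)$, with
probability tending to one, must also reject some correct models with
probability tending to one. This holds however the test uses the sample.

\begin{remark}[Faster mixing]
Let $d>1/4$. The construction works for any block length $m=o(T)$. Its mixing
coefficients are $O(\sqrt{m/T})$ up to lag $3m$ and zero afterwards. Given any
positive envelope for $\beta(j)$, we may therefore let $m\to\infty$ slowly and
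hide departures of order $m^{2d-1/2}T^{-1/2}$. Even geometric mixing does not
restore root-$T$ accuracy.
\end{remark}

\begin{remark}[Long-memory volatility]\label{rem:vol}
The lower bound $ca\delta_T$ also holds for the multiplicative model
$Y_{t+1}=e^{\xi_t}u_{t+1}$, as shown at the end of
Appendix~\ref{app:lower}. Our upper bounds concern only the additive model
\eqref{eq:model}.
\end{remark}

\subsection{Attaining the lower bound}

\begin{theorem}[The corrected backtest]\label{thm:upper}
Suppose Assumption~\ref{ass:model} holds with $d\ge1/4$, and let
$\bar\xi=N^{-1}\sum_{t<N}\xi_t$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $\mathcal G_T$ be a deterministic set of at most $T^C$ functions that
satisfy $|g(x,0)|\le C$ and are $C$-Lipschitz in $y$. With
$G_g(y)=\E g(X_t,Y_{t+1}+y)$,
\[
\max_{g\in\mathcal G_T}|\widehat\E g-G_g(\bar\xi)|=O_p(\delta_T).
\]
\item $\widetilde\theta-\theta=O_p(\delta_T)$.
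\end{enumerate}
\end{theorem}

Part (i) is not specific to ES. It says that Lipschitz moments of
$(X_t,Y_{t+1})$ can be estimated at rate $\delta_T$, up to one common
translation of the outcome.

To state the implication for testing, define the smallest sum of worst-case
error probabilities over all tests $\phi$:
\[
\mathcal E_T(x)=\inf_\phi\Bigl\{\sup_{\Pp\in\mathcal M_T^0}\E\phi
+\sup_{\Pp\in\mathcal M_T:\,|\theta|\ge x}\E(1-\phi)\Bigr\}.
\]

\begin{corollary}[Minimax separation rate]\label{cor:minimax}
Let $d\in(0,1/2)$. If $x_T/\delta_T\to\infty$, then $\mathcal E_T(x_T)\to0$.
If $w$ and $C_0$ are as in Theorem~\ref{thm:lower} and $x_T/\delta_T\to0$, then
$\mathcal E_T(x_T)\to1$.
\end{corollary}

\subsection{Why the two bounds meet}

Both proofs turn on the same balance. Over a block of $m$ dates, the
long-memory component fluctuates by about $m^{-h}$, so a level shift of that
size cannot be recognized within the block. The mixing condition permits such
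shifts in a fraction $m^{-\mu}$ of the blocks. With $T/m$ blocks, a fraction of
order $\sqrt{m/T}$ escapes detection. The two fractions agree at the block
length in \eqref{eq:delta}. The shifts then add variance of order
$m^{-\mu-2h}$, which is the order of $\delta_T$ when $d>1/4$.

Conversely, the mixing component makes bounded functions of nonadjacent blocks
dependent only up to an error $m^{-\mu}$. Any further dependence between such
blocks comes from $\xi$. This is why \eqref{eq:memory} and \eqref{eq:interp}
use every second block and use bounded transformations of the block means.

\section{Conclusions}\label{sec:conclusions}

In the model studied here, orthogonalization protects an ES backtest against an
omitted long-memory level for $d<1/4$. No procedure extends uniform root-$T$
accuracy beyond that range. For $d>1/4$, the best rate depends on both the
memory parameter and the mixing exponent, and it is faster than the rate of the
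oracle score.

The lower bound carries over to any larger model, but the upper bounds have a
narrower scope. They use bounded predictors that are independent of the omitted
component, which rules out lagged outcomes. The Lasso result covers the fixed
estimation scheme only. The corrected statistic uses the whole sample, searches
over sparse models, and takes $\mu$, $s$ and $C_0$ as given. It also relies on
the fractional Gaussian form of $\xi$. We establish its rate and do not derive
a limiting distribution.

\appendix
\numberwithin{equation}{section}
\section*{Appendix}

\section{Preliminaries}\label{app:prelim}

\subsection{Standard results}

\paragraph{Mixing.}
We use two facts from \citet{Rio2017}. Davydov's inequality bounds the
covariance of variables $Z,Z'$ separated by $j$ dates by
$C\beta(j)^{1-2/r}\|Z\|_{L^r}\|Z'\|_{L^r}$, for $2<r\le\infty$. By Berbee's
lemma, $J$ blocks separated by $\ell$ dates can be replaced by independent
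copies, except on an event of probability at most $J\beta(\ell)$.

We also use the central limit theorem of \citet{Herrndorf1984}. Consider a
centered, possibly nonstationary sequence that is bounded in $L^4$ and has
$\sum_j\beta(j)^{1/2}<\infty$. If the variance of its normalized sum converges,
then that sum is asymptotically normal, possibly degenerate.

\paragraph{Fractional Gaussian noise.}
Write $\varrho=\varrho_d$. For $j\ge2$,
\begin{equation}\label{eq:rho}
\varrho(j)=d(2d+1)\int_{-1}^1(1-|x|)(j+x)^{2d-1}\,dx,
\qquad |\varrho(j+1)-\varrho(j)|\le Cj^{-1-2h}.
\end{equation}
The spectral density of $\xi$ is at least $c|x|^{-2d}$ on $[-\pi,\pi]$. The
means of $\xi$ over consecutive blocks of length $m$ are $\tau\zeta_b$, where
$\tau=\sigma m^{-h}$ and $\zeta$ is fractional Gaussian noise with variance one
and the same $d$; see \citet{Beran1994}.

We need three limit theorems for samples of length $N$.
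\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The empirical distribution function of $\xi$ is within $O_p(N^{-h})$ of
its mean in supremum norm \citep{DehlingTaqqu1989}.
\item If $d<1/4$, normalized sums of a centered square-integrable function of
$\xi_t$ with no linear Hermite term are asymptotically normal
\citep{BreuerMajor1983}.
\item If $d>1/4$, then $N^{2h-1}\sum_t(\xi_t^2-\sigma^2)$ converges in
distribution to a Rosenblatt law, which has no atoms \citep{Taqqu1975}.
\end{enumerate}

\paragraph{Hermite expansions.}
For a centered Gaussian variable $Z$, define $\HH_r(Z)$ by
$\exp(zZ-z^2\Var Z/2)=\sum_r\HH_r(Z)z^r/r!$. For jointly Gaussian variables,
\begin{equation}\label{eq:wick}
\E[\HH_r(Z)\HH_{r'}(Z')]=\mathbf 1\{r=r'\}\,r!\,\Cov(Z,Z')^r .
\end{equation}
If $\Gamma$ is Lipschitz and $G(y)=\E\Gamma(\xi_t+y)$, then
$\Gamma(\xi_t+y)=\sum_rG^{(r)}(y)\HH_r(\xi_t)/r!$ in $L^2$. Each derivative
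$G^{(r)}$ with $r\ge1$ is bounded by a constant times the Lipschitz constant.
By \eqref{eq:wick}, a function $F$ whose expansion contains only orders at
least $r\ge1$ satisfies
\begin{equation}\label{eq:rankvar}
\Var\Bigl(\frac1N\sum_{t<N}F(\xi_t)\Bigr)
\le C\,\E F(\xi_0)^2\;\frac1N\sum_{j=1}^Nj^{-2hr}.
\end{equation}

\subsection{Uniform bounds for the two sources of fluctuation}

For a function $g(x,y)$, put $\Gamma_g(z)=\E g(X_t,u_{t+1}+z)$. The conditional
mean of $g(X_t,Y_{t+1})$ given the process $\xi$ is $\Gamma_g(\xi_t)$. In this
subsection $N\asymp T$ is arbitrary, and $W_r=N^{-1}\sum_{t<N}\HH_r(\xi_t)$.

\begin{lemma}[The mixing component]\label{lem:short}
If $|g(x,y)|\le C(1+|y|)$, then for every finite set $I$ of dates,
\begin{equation}\label{eq:condvar}
\Var\Bigl(\sum_{t\in I}g(X_t,Y_{t+1})\Bigm|\xi\Bigr)
\le C\sum_{t\in I}(1+\xi_t^2).
\end{equation}
For any deterministic set of at most $T^C$ such functions,
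\[
\max_g\Bigl|\frac1N\sum_{t<N}\{g(X_t,Y_{t+1})-\Gamma_g(\xi_t)\}\Bigr|
=O_p\bigl(\sqrt{\log T/T}\bigr).
\]
\end{lemma}

\begin{proof}
Davydov's inequality with $r=4$ bounds the conditional covariance at dates
$t,t'$ by $C\beta(|t-t'|)^{1/2}(1+|\xi_t|)(1+|\xi_{t'}|)$, with $\beta(0)=1$.
Since $\mu>2$, this gives \eqref{eq:condvar}.

Let $M=T^{1/6}/\log T$, and multiply each summand by
$\mathbf 1\{|u_{t+1}|\le M\}$. This changes the maximum by a quantity with mean
at most $CM^{1-\bar q}=o(T^{-1/2})$, and \eqref{eq:condvar} still holds. With
probability tending to one, $\max_t|\xi_t|\le M$ and $\sum_t\xi_t^2\le CT$.
Condition on such a path, and divide the dates into blocks of length
$\lceil T^{1/3}\rceil$. Replace the odd blocks, and separately the even blocks,
by independent copies. The failure probability is $O(T^{(2-\mu)/3})=o(1)$. The
block sums are bounded by $C\sqrt T/\log T$, and their variances total at most
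$CT$. Bernstein's inequality and a union bound finish the proof.
\end{proof}

\begin{lemma}[The long-memory component]\label{lem:long}
Fix an integer $J\ge0$. With the supremum taken over all $1$-Lipschitz
$\Gamma$, and with $G(y)=\E\Gamma(\xi_t+y)$,
\[
\E\sup_\Gamma\Bigl|\frac1N\sum_{t<N}\Gamma(\xi_t)
-\sum_{r=0}^J\frac{G^{(r)}(0)}{r!}W_r\Bigr|
\le C\Bigl(\frac1N\sum_{j=1}^Nj^{-2h(J+1)}\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $\Gamma(\xi_t)-G(0)=\int\Gamma'(y)\{\mathbf 1(\xi_t>y)-\Pp(\xi_t>y)\}\,dy$.
Let $\mathcal R(y)$ be the sample average of the part of $\mathbf 1(\xi_t>y)$
with Hermite order above $J$. By Fubini's theorem, the expression inside the
supremum is at most $\int|\mathcal R(y)|\,dy$. Apply \eqref{eq:rankvar} for
each $y$. The standard deviation of $\mathbf 1(\xi_t>y)$ is integrable in $y$,
which gives the bound.
\end{proof}

Consider at most $T^C$ functions with $|g(x,0)|\le C$, each of which is either
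$C$-Lipschitz in $y$ or has total variation at most $C$ in $y$. Then
\begin{equation}\label{eq:crude}
\max_g\Bigl|\frac1N\sum_{t<N}g(X_t,Y_{t+1})-\E g\Bigr|=O_p(T^{-h}).
\end{equation}
Indeed, $\Gamma_g$ inherits either property. After Lemma~\ref{lem:short}, use
Lemma~\ref{lem:long} with $J=0$ in the first case. In the second case, use
result (a) and integration by parts.

\section{Proofs for the orthogonal backtest}

\subsection{Proof of Proposition~\ref{prop:rank}}

\begin{proof}
Let $\Gamma(\xi_t)=\E[S_{t+1}\mid\xi]$. The function $\Gamma$ is Lipschitz, and
$G(y)=\E[k_{0t}\{U(q_{0t},Y_{t+1}+y)-e_{0t}\}]$. Differentiation gives
\[
G'(y)=\alpha^{-1}\E[k_{0t}\Pp(Y_{t+1}\le q_{0t}-y\mid X_t)].
\]
Hence $G(0)=\theta$, $G'(0)=\E k_{0t}=0$, and
$G''(0)=-\alpha^{-1}\E[k_{0t}f(q_{0t}\mid X_t)]$. The average of
$S_{t+1}-\Gamma(\xi_t)$ is $O_p(P^{-1/2})$ by \eqref{eq:condvar}. The Hermite
terms of order at least three are bounded by \eqref{eq:rankvar}.
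\end{proof}

\subsection{Proof of Theorem~\ref{thm:lasso}}

\begin{proof}
Until the last paragraph, let $d<1/4$. Write $\lambda=\lambda_T$, so that
$T^{-h}=o(\lambda)$. The density $f(\cdot\mid X_t)$ is a Gaussian location
mixture. By Assumption~\ref{ass:model}(ii), it is uniformly bounded above, and
it is uniformly bounded below on each compact interval.

\emph{VaR estimation.}
The check loss equals $\alpha\{y-U(q,y)\}$. Let $g_\Delta$ be its increment
when $\gamma_0$ is replaced by $\gamma_0+\Delta$. We claim that, for fixed $M$,
\begin{equation}\label{eq:local}
\sup_{\|\Delta\|_1\le M\lambda}
\Bigl|\frac1R\sum_{t<R}g_\Delta(X_t,Y_{t+1})-\E g_\Delta\Bigr|=o_p(\lambda^2).
\end{equation}
Condition on $\xi$ and use the block coupling of Lemma~\ref{lem:short}. At each
position within a block, either family of blocks supplies a number of
independent observations of order $T^{2/3}$. The function $g_\Delta$ is
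$1$-Lipschitz in $x'\Delta$ and vanishes at zero. Symmetrization, the
contraction inequality \citep[Theorem~4.12]{LT1991}, and the maximal inequality
for Rademacher sums bound the conditionally centered supremum by
$O_p(\lambda T^{-1/3}\sqrt{\log T})$. The function $\Gamma_{g_\Delta}$ has
total variation at most $CM\lambda$. By result (a), it contributes
$O_p(\lambda T^{-h})$ uniformly in $\Delta$. This proves \eqref{eq:local}.

Let $\mathcal S$ consist of the intercept and the support of $\gamma_0$. On the
sphere $\|\Delta\|_1=M\lambda$, the density and eigenvalue bounds give
$\E g_\Delta\ge c\|\Delta_{\mathcal S}\|_1^2$ for large $T$. The penalty
increases by at least $\lambda(M\lambda-2\|\Delta_{\mathcal S}\|_1)$. The
penalized objective therefore increases by at least
$\lambda^2\{M-c^{-1}-o_p(1)\}$. For $M>c^{-1}$, convexity gives
$\|\widehat\gamma-\gamma_0\|_1\le M\lambda$ with probability tending to one.

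\emph{ES and projection estimation.}
On this event, $\eta_t=U(X_t'\widehat\gamma,Y_{t+1})-U(q_{0t},Y_{t+1})$
satisfies $|\eta_t|\le C\lambda$. The vectors $X_t\varepsilon_{t+1}$ and
$X_tk_{0t}$ are centered, by the definitions of $\beta_0$ and $\rho_0$. By
\eqref{eq:crude}, their averages are $o_p(\lambda)$ in supremum norm, and so is
the average of $X_tX_t'-\Sigma$. Use
$2|\eta_tX_t'\Delta|\le(X_t'\Delta)^2/2+2\eta_t^2$. On the sphere
$\|\Delta\|_1=M'\lambda$, the ES squared loss then increases by at least
$\|\Delta\|_\Sigma^2/2-C\lambda^2-o_p(\lambda^2)$, where $C$ does not depend on
$M'$. For large $M'$, the preceding argument gives
$\|\widehat\beta-\beta_0\|_1\le M'\lambda$ with probability tending to one. The
same holds for $\widehat\rho$, with $\eta_t=0$.

\emph{Oracle equivalence.}
On these events, the feasible score minus the oracle score equals
\begin{equation}\label{eq:decomp}
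k_{0t}\eta_t-k_{0t}X_t'(\widehat\beta-\beta_0)
-\varepsilon_{t+1}X_t'(\widehat\rho-\rho_0)+O(\lambda^2).
\end{equation}
With $I_{t+1}=1-\alpha^{-1}\mathbf 1\{Y_{t+1}\le q_{0t}\}$, we have
\[
|\eta_t-I_{t+1}X_t'(\widehat\gamma-\gamma_0)|
\le C\lambda\mathbf 1\{|Y_{t+1}-q_{0t}|\le C\lambda\}.
\]
The right side has mean $O(\lambda^2)$. The vector $k_{0t}I_{t+1}X_t$ is
centered and is covered by \eqref{eq:crude}. The average of \eqref{eq:decomp}
is therefore $O_p(\lambda^2)=o_p(T^{-1/2})$. Proposition~\ref{prop:rank} and
\eqref{eq:rankvar} give $\bar S_P-\theta=O_p(T^{-1/2})$. This proves (i).

\emph{Normal limit.}
Under the conditions in (ii), write $S_{t+1}=\Gamma(\xi_t)+S_{t+1}'$. The two
processes are uncorrelated, and result (b) applies to the first. Given $\xi$,
the variables $S_{t+1}'\mathbf 1\{|\xi_t|\le M\}$ are centered, mixing and
bounded in $L^4$. Their covariance at lag $j$ is a function of
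$(\xi_t,\xi_{t+j})$ bounded by $C\beta(j)^{1/2}$. By the ergodic theorem, the
conditional variance of their normalized sum converges to a constant.
Herrndorf's theorem then gives a conditional normal limit that does not depend
on $\xi$. By \eqref{eq:condvar}, the discarded part has normalized variance at
most $C\E[(1+\xi_0^2)\mathbf 1\{|\xi_0|>M\}]$. Letting $M\to\infty$ gives
$\sqrt P\,\bar S_P\Rightarrow N(0,\Omega)$.

\emph{Studentization.}
Let $l\le\log P$ and $j>l$. We claim that
\[
|\Cov(S_0S_l,S_jS_{j+l})|\le C\{\beta(j-l)^{1-4/\bar q}+(j-l)^{-2h}\}.
\]
Davydov's inequality bounds the mean of the conditional covariance given $\xi$
by the first term. The two conditional means are functions of Gaussian pairs.
Their correlation is at most the largest canonical correlation of those pairs,
which gives the second term. Hence each oracle sample autocovariance has $L^2$
error $O(T^{-c})$, uniformly in $l$. By \eqref{eq:decomp} and Cauchy--Schwarz,
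using feasible scores changes all of them by $O_p(\lambda)$. The autocovariances
of $S$ are absolutely summable, so $\widehat\Omega\to\Omega$ in probability and
$J_P\Rightarrow\chi_1^2$.

Finally, let $d>1/4$ and $\E[k_{0t}f(q_{0t}\mid X_t)]\ne0$. The remainder in
Proposition~\ref{prop:rank} is $o_p(P^{-2h})$. By result (c), $P^{2h}\bar S_P$
has a limit law with no atom at zero. The oracle Bartlett estimator is
nonnegative and $O_p(\log P)$. Since $4h<1$, the oracle statistic diverges.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Take $\sigma=1$. Define a set of time scales: $\mathcal L=\{1\}$ if $d<1/4$,
$\mathcal L=\{1,2,4,\ldots\}\cap[1,m]$ if $d=1/4$, and $\mathcal L=\{m\}$ if
$d>1/4$. Put $\epsilon_\ell=a\{\ell/(T|\mathcal L|)\}^{1/2}$. In all three
cases,
\begin{equation}\label{eq:scales}
\sum_{\ell\in\mathcal L}\epsilon_\ell\le C\sqrt{m/T}\le Cm^{-\mu},\qquad
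\sum_{\ell\in\mathcal L}\frac{T\epsilon_\ell^2}{\ell}=a^2,\qquad
\sum_{\ell\in\mathcal L}\epsilon_\ell\ell^{-2h}\asymp a\delta_T .
\end{equation}
Take $T$ large enough that every $\epsilon_\ell\le1/2$.

\emph{Rare level shifts.}
Independently for each $\ell\in\mathcal L$, mark each date with probability
$\epsilon_\ell/\ell$. A mark with no other mark among the preceding $\ell-1$
dates starts a spell of $\ell$ dates. Spells at one scale are disjoint. Give
each spell an independent uniform sign. Let $\chi_t^\ell$ equal that sign
during the spell, and zero outside spells. For a small constant $c_0>0$, define
\[
\Lambda_t=c_0\sum_{\ell\in\mathcal L}\ell^{-h-1}
\sum_{j=0}^{\ell-1}\chi_{t-j}^\ell .
\]
This process is stationary and centered, and $|\Lambda_t|\le Cc_0$. Spells at
scale $\ell$ start at a rate between $\epsilon_\ell/(2\ell)$ and
$\epsilon_\ell/\ell$. Each adds to $\Lambda$ a triangular pulse whose squared
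values sum to a quantity of order $c_0^2\ell^{1-2h}$. The signs are
independent, so
\begin{equation}\label{eq:v}
v:=\E\Lambda_t^2\asymp c_0^2a\delta_T .
\end{equation}
The value $\Lambda_t$ depends on scale $\ell$ only through marks and signs in
$(t-3\ell,t]$. Hence its mixing coefficients vanish beyond lag $3m$. Moreover,
$(\Lambda_t)_{t\ge1}$ agrees with the process built from marks after date zero,
except with probability at most $3\sum_\ell\epsilon_\ell$. That process is
independent of the past. By \eqref{eq:scales}, all mixing coefficients of
$\Lambda$ are thus at most $Cm^{-\mu}$. Together, the two facts give
$\beta(j)\le Cj^{-\mu}$.

\emph{Long memory hides the shifts.}
The squared gain of a moving average of length $\ell$ at frequency $x$ is at
most $\min\{1,\pi^2/(\ell x)^2\}$. Also
\[
\sum_{\ell\in\mathcal L}\ell^{2d}\min\{1,\pi^2/(\ell x)^2\}\le C|x|^{-2d}.
\]
For small $c_0$, the lower bound on the spectral density therefore lets us write
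\[
\xi_t=\xi_t'+c_0\sum_{\ell\in\mathcal L}\ell^{d-1}
\sum_{j=0}^{\ell-1}Z_{t-j}^\ell .
\]
Here the $Z_t^\ell$ are iid standard normal, and $\xi'$ is an independent
stationary Gaussian process. Replacing each $Z^\ell$ by
$Z^\ell+\ell^{-1/2}\chi^\ell$ turns $\xi$ into $\xi+\Lambda$.

Fix $\ell$ and consider the dates $-\ell<t<T$. The likelihood ratio of
$Z^\ell+\ell^{-1/2}\chi^\ell$ with respect to $Z^\ell$ has second moment
\[
\E\exp\Bigl(\ell^{-1}\sum_t\chi_t^\ell\widetilde\chi_t^\ell\Bigr),
\]
where $\widetilde\chi^\ell$ is an independent copy. Let $N_1$ count the spells
of $\widetilde\chi^\ell$ that meet these dates. Let $N_2$ count the spells of
$\chi^\ell$ that meet one of those $N_1$ spells. Each of the $N_2$ spells
contributes at most one in absolute value to the exponent, and other spells
contribute nothing. Averaging over their signs gives at most
$(\cosh1)^{N_2}\le2^{N_2}$.

Given $\widetilde\chi^\ell$, the count $N_2$ is at most the number of marks on a
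set of $2\ell N_1$ dates. In turn, $N_1$ is at most the number of marks on $3T$
dates. Therefore
\[
\E2^{N_2}\le\E e^{2\epsilon_\ell N_1}
\le\exp\Bigl\{\frac{3T\epsilon_\ell}{\ell}(e^{2\epsilon_\ell}-1)\Bigr\}
\le\exp\Bigl(\frac{12T\epsilon_\ell^2}{\ell}\Bigr).
\]
Multiply over the independent scales and use \eqref{eq:scales}. The laws of
$(\xi_t)_{0\le t<T}$ and $(\xi_t+\Lambda_t)_{0\le t<T}$ then differ in total
variation by at most
\begin{equation}\label{eq:tv}
\tfrac12(e^{12a^2}-1)^{1/2}\le3a .
\end{equation}

\emph{Two laws with linear VaR.}
Let $\Phi$ and $\varphi$ be the standard normal distribution function and
density. For $D(y)=\sum_{i=1}^5\pi_i\Phi(y-x_i)$, consider the five functionals
\begin{equation}\label{eq:five}
D(\infty),\qquad\int_{-\infty}^0D,\qquad D(0),\qquad D'(0),\qquad D''(0).
\end{equation}
Their values at $\Phi(\cdot-x)$ are $1$, $\varphi(x)-x\Phi(-x)$, $\Phi(-x)$,
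$\varphi(x)$ and $x\varphi(x)$. These functions of $x$ are linearly
independent. We can therefore fix $x_1,\ldots,x_5$ so that the map from
$\pi=(\pi_1,\ldots,\pi_5)$ to \eqref{eq:five} is invertible.

Fix a finitely supported law $\Pi$ that charges every $x_i$ and for which the
distribution function $F$ of $\Pi*N(0,1)$ satisfies $F(0)=\alpha$. Placing most
of the mass on two distant atoms achieves this. Define $q_1$ by
$\E F(q_1-\Lambda_0)=\alpha$. Since
$\sup_y|\E F(y-\Lambda_0)-F(y)|\le Cv$, we have $|q_1|\le Cv$ for large $T$.

For a small constant $c_1>0$, choose $\pi$ to solve
\begin{equation}\label{eq:system}
D(\infty)=\int_{-\infty}^0D=D(0)=0,\qquad D'(0)=c_1,\qquad
\E D(q_1-\Lambda_0)=0 .
\end{equation}
To see that this is possible, note that Taylor's theorem gives, for large $T$,
\[
\frac2v\{\E D(q_1-\Lambda_0)-D(0)\}
=D''(0)+\frac{2q_1}{v}D'(0)+O(c_0\|\pi\|).
\]
The ratio $q_1/v$ is bounded independently of $c_0$. For small $c_0$, the system
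\eqref{eq:system} is thus equivalent to a small perturbation of a uniformly
invertible system. It has a solution with $\|\pi\|\le Cc_1$. For small $c_1$,
adding mass $\pi_i$ to $\Pi$ at each $x_i$ gives a probability law $\Pi'$.

Let $V_t$ equal $-1,0,1$ with probabilities $1/4,1/2,1/4$. Let $X_t$ consist of
the intercept, $V_t$, and $p_T-2$ independent uniform signs. Then
$k_{0t}=V_t^2-1/2$. Under $\Pp_0$, the pairs $(X_t,u_{t+1})$ are iid. Given
$X_t$, the variable $u_{t+1}$ has law $\Pi$ if $V_t=0$ and law $\Pi'$ otherwise.
Under $\Pp_1$, replace $u_{t+1}$ by $u_{t+1}+\Lambda_t$, with $\Lambda$
independent of everything else. The total variation bound follows from
\eqref{eq:tv}.

Under $\Pp_0$, the two conditional distribution functions of the outcome are $F$
and $F+D$. Recall that ES equals VaR minus $\alpha^{-1}$ times the integral of
the distribution function up to VaR. By \eqref{eq:system}, both groups have VaR
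zero and the same ES, so the null holds. Under $\Pp_1$, both groups have VaR
$q_1$. A further Taylor expansion gives
\[
\theta(\Pp_1)=-\frac1{4\alpha}\E\int_{-\infty}^{q_1-\Lambda_0}D
=-\frac{c_1v}{8\alpha}\{1+O(c_0)\}.
\]
For small $c_0$, \eqref{eq:v} yields $|\theta(\Pp_1)|\ge ca\delta_T$. Under both
laws, $u_{t+1}$ is bounded and all slopes of $\gamma_0,\beta_0,\rho_0$ are zero.
Hence both laws belong to $\mathcal M_T$ when $C_0$ is large.
\end{proof}

For Remark~\ref{rem:vol}, apply the increasing map $y\mapsto-e^{-y}$ to the
outcome. The result has the multiplicative form, because $-\xi$ has the same law
as $\xi$. Equality of quantiles and the total variation bound are preserved. In
the formula for ES, $\int D(y)\,dy$ becomes $\int D(y)e^{-y}\,dy$. Make the same
replacement in \eqref{eq:five} and \eqref{eq:system}. The five functions remain
linearly independent, since the second is still the only unbounded one. The
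derivative of $D(y)e^{-y}$ at zero is again $c_1$, so the last display is
unchanged.

\section{Proofs for the corrected backtest}\label{app:upper}

\subsection{Notation and reduction to block means}

Put $\epsilon=n^{-1/2}$. By \eqref{eq:delta} and the choice of $K$,
\begin{equation}\label{eq:orders}
\epsilon\asymp m^{-\mu},\qquad\tau^2\epsilon\le C\delta_T,\qquad
\tau^{K+1}\le CT^{-1/2}.
\end{equation}
Write $\bar Y_b=\tau\zeta_b+\bar u_b$. Davydov's inequality gives
$\Var\bar u_b\le C/m=o(\tau^2)$. By the ergodic theorem,
$\widehat\tau^2/\tau^2\to2-2\varrho(1)$ in probability. With probability tending
to one, $\omega$ therefore takes one of two deterministic values, each with
$\kappa:=\omega\tau\asymp1$. It suffices to treat each value separately, so from
now on $\omega$ is deterministic.

Let $\bar H_r=n^{-1}\sum_{b=1}^n\HH_r(\zeta_b)$, and define
\[
W(z)=\sum_{r=0}^K\frac{W_rz^r}{r!},\qquad
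B(z)=\sum_{r=0}^K\frac{\kappa^r\bar H_rz^r}{r!}.
\]
Orders of magnitude for polynomials refer to their coefficients. Let
$Z_{bj}=\sum_{l=0}^{j-1}\zeta_{b+2l}$. Its variance is
$v_j=j+2\sum_{l=1}^{j-1}(j-l)\varrho(2l)$.

\begin{lemma}[Reduction to block means]\label{lem:reduction}
We have $W(z)=B(z/\omega)+O_p(\delta_T)$. For $1\le j\le K$,
\[
\frac1n\sum_{b=1}^n\exp(\ii\kappa Z_{bj}+\kappa^2v_j/2)=B(\ii j)+O_p(\epsilon).
\]
\end{lemma}

\begin{proof}
The difference $W_r-\tau^r\bar H_r$ is the average over $b$ of
\[
D_b=\frac1m\sum_{t\text{ in block }b}\HH_r(\xi_t)-\HH_r(\tau\zeta_b).
\]
It vanishes for $r\le1$. For $r\ge2$, $D_b$ is centered, and \eqref{eq:wick}
gives
\[
\Var D_b\le Cm^{-1}\sum_{j\le m}j^{-4h}+C\tau^4\le Cn\delta_T^2 .
\]
Let $l\ge2$. By \eqref{eq:rho}, each covariance of $\xi$ between blocks $b$ and
$b+l$ lies within $C\tau^2l^{-1-2h}$ of $\sigma^2\varrho(lm)\le C\tau^2$. The
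same holds for averages of these covariances. By \eqref{eq:wick},
$\Cov(D_b,D_{b+l})/r!$ is a sum of four averages of $r$th powers of such
numbers, with signs $+,-,-,+$. It is therefore $O(\tau^{2r}l^{-1-2h})$. Summing
over $l$ and using \eqref{eq:orders} proves the first claim.

For the second claim, expand the summand as
$\sum_r(\ii\kappa)^r\HH_r(Z_{bj})/r!$. The part with $r>K$ is centered, and its
autocovariances are $O(l^{-2h(K+1)})$. They are summable, so its average is
$O_p(\epsilon)$. For $1\le r\le K$,
\[
\HH_r(Z_{bj})-j^r\HH_r(\zeta_b)=j^r\{\HH_r(Z_{bj}/j)-\HH_r(\zeta_b)\}.
\]
The four covariances that enter its autocovariance at lag $l$ all equal
$\varrho(l)+O(l^{-1-2h})$. That autocovariance is thus $O(l^{-1-2h})$, and the
average is again $O_p(\epsilon)$.
\end{proof}

\subsection{Estimating the realized distortion}

\begin{lemma}[Accuracy of the weights]\label{lem:weights}
With probability tending to one, the weights are well defined. They are
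$O_p(1)$, and
\[
W(z)\sum_{l=0}^K\nu_le^{lz/\omega}\equiv e^{\bar\xi z}+O_p(\delta_T).
\]
\end{lemma}

\begin{proof}
\emph{Removing the mixing component.}
Write $\Theta_b=e^{\ii\kappa\zeta_b}\Upsilon_b$, where
$\Upsilon_b=e^{\ii\omega\bar u_b}$, and let $\psi=\E\Upsilon_b$. Since
$\omega^2\Var\bar u_b\to0$, we have $|\psi|\to1$. Blocks whose indices differ by
at least two are at least $m$ dates apart. Repeated use of Davydov's inequality
with $r=\infty$ gives
\[
\E\prod_{l=0}^{j-1}\Upsilon_{b+2l}=\psi^j+O(m^{-\mu}),\qquad
\E[\Upsilon_b/\Upsilon_{b+2l}]=|\psi|^2+O(m^{-\mu})\quad(l\ge1).
\]
As sequences in $b$, these products have uniformly summable absolute
autocovariances, and they are independent of $\xi$. Conditioning on $\xi$ and
using \eqref{eq:orders}, we obtain
\begin{align}
Q_j&=\psi^j\,\frac1n\sum_be^{\ii\kappa Z_{bj}}+O_p(\epsilon),\label{eq:Q}\\
\frac1n\sum_b\frac{\Theta_b}{\Theta_{b+2l}}
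&=|\psi|^2\,\frac1n\sum_be^{\ii\kappa(\zeta_b-\zeta_{b+2l})}+O_p(\epsilon).
\label{eq:pair}
\end{align}

\emph{Memory estimation.}
By \eqref{eq:rho}, the Gaussian sequence $\zeta_b-\zeta_{b+2l}$ has summable
autocovariances. By \eqref{eq:wick}, so does the summand on the right of
\eqref{eq:pair}. Its mean is $\exp[-\kappa^2\{1-\varrho(2l)\}]$. Hence
\[
M_l=\log|\psi|^2-\kappa^2+\kappa^2\varrho(2l)+O_p(\epsilon).
\]
Equation \eqref{eq:rho} also gives
\[
\varrho_d(j)-\varrho_d(j+2)
=d(1-4d^2)\int_{-1}^1\!\int_0^2(1-|x|)(j+x+y)^{2d-2}\,dy\,dx .
\]
Consider the ratio of this expression at $j=6$ to its value at $j=2$. The
logarithmic derivative of the ratio in $d$ is twice the difference between two
averages of the logarithm. The first average is under a density on $[5,9]$, and
the second is under a density on $[1,5]$. The derivative is therefore positive.
Consequently, \eqref{eq:memory} has a unique solution with probability tending
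to one, and
\[
\widehat d-d=O_p(\epsilon),\qquad\widehat\kappa^2-\kappa^2=O_p(\epsilon).
\]

\emph{Interpolation.}
Let $\eta=\epsilon^{1/(K+1)}$. Since $2h>1/(K+1)$, \eqref{eq:rankvar} gives
$\bar H_r=O_p(\eta^r)$ for $r\le K$. Thus $B(\ii)=e^{\ii\vartheta}$ for a
complex number $\vartheta=O_p(\eta)$. Substitute \eqref{eq:Q} and
Lemma~\ref{lem:reduction} into \eqref{eq:interp}. The powers of $\psi$ cancel,
and so do the Gaussian normalizing factors, up to $O_p(\epsilon)$. This leaves
\[
\widehat A(\ii j)=B(\ii j)B(\ii)^{-j}+O_p(\epsilon),\qquad j=0,\ldots,K .
\]
The leading term is the value of $B(z)e^{-\vartheta z}$ at $z=\ii j$. On
$|z|\le K$, this function differs from its Taylor polynomial of degree $K$ by
$O_p(\eta^{K+1})=O_p(\epsilon)$. Interpolation at fixed nodes is a fixed linear
map, so
\[
\widehat A(z)\equiv B(z)e^{-\vartheta z}+O_p(\epsilon).
\]
The map $A\mapsto A^\circ$ is polynomial in the coefficients, and its value is
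unchanged when $A$ is multiplied by $e^{-\vartheta z}$. Since $B^\circ$ is real,
$\operatorname{Re}\widehat A^\circ=B^\circ+O_p(\epsilon)$. In particular,
\eqref{eq:weights} gives $\nu_l=O_p(1)$.

\emph{Rescaling.}
Both $\operatorname{Re}\widehat A^\circ$ and $B^\circ$ have constant coefficient
one and linear coefficient zero. Replacing $z$ by $z/\omega$ therefore reduces
their difference to $O_p(\tau^2\epsilon)=O_p(\delta_T)$. The map
$A\mapsto A^\circ$ commutes with rescaling of $z$, so Lemma~\ref{lem:reduction}
gives
\[
\operatorname{Re}\widehat A^\circ(z/\omega)=W^\circ(z)+O_p(\delta_T).
\]
Finally, $W(z)\equiv e^{\bar\xi z}W^\circ(z)$, because $W_1=\bar\xi$. The claim
now follows from \eqref{eq:weights} with $z$ replaced by $z/\omega$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
\emph{Corrected averages.}
Since $d\ge1/4$, we have $\sqrt{\log T/T}\le C\delta_T$. Apply
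Lemma~\ref{lem:short} to the functions $g(x,y+l/\omega)$, and then apply
Lemma~\ref{lem:long} with $J=K$. Uniformly over $\mathcal G_T$,
\[
\widehat\E g=\sum_{l=0}^K\nu_l\sum_{r=0}^K\frac{W_r}{r!}G_g^{(r)}(l/\omega)
+O_p(\delta_T).
\]
Expand $G_g^{(r)}(l/\omega)$ around zero to degree $K-r$. The remainder is
$O(\tau^{K+1-r})$, and Lemma~\ref{lem:reduction} gives
$W_r=O_p(\tau^r+\delta_T)$. By \eqref{eq:orders}, the remainders total
$O_p(\delta_T)$. In the resulting sum, $G_g^{(j)}(0)$ is multiplied by the
coefficient of $z^j$ in $W(z)\sum_l\nu_le^{lz/\omega}$. Lemma~\ref{lem:weights}
and $\bar\xi=O_p(\tau)$ therefore give
\[
\widehat\E g=\sum_{j=0}^K\frac{G_g^{(j)}(0)}{j!}\bar\xi^{\,j}+O_p(\delta_T)
=G_g(\bar\xi)+O_p(\delta_T).
\]
This proves (i).

\emph{Nuisance estimation.}
The set $\mathcal B_T$ has at most $T^C$ elements. Part (i) thus applies
simultaneously to the three objectives and to the score, for all coefficients in
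$\mathcal B_T$. Let $\E^*$ denote expectation under the law of
$(X_t,Y_{t+1}+\bar\xi)$, with $\bar\xi$ and all fitted coefficients held fixed.
Under this law, ES is $\ES^*=\ES_\alpha+\bar\xi$. The coefficients $\gamma^*$
and $\beta^*$ are obtained by adding $\bar\xi$ to the intercepts, while $\rho_0$
and $\theta$ are unchanged. With probability tending to one, $|\bar\xi|\le1$.
Each of $\gamma^*,\beta^*,\rho_0$ is then within $C/T$ of $\mathcal B_T$ in
$\ell_1$ norm.

Define the conditional excess loss
\[
\mathsf r(x)=\ES^*(x)-\E^*[U(x'\widetilde\gamma,y)\mid x]\ge0 .
\]
Part (i) and the definition of $\widetilde\gamma$ give
$\E^*\mathsf r=O_p(\delta_T)$. The population ES objective is
\[
\|\beta-\beta^*\|_\Sigma^2-\|\beta^*\|_\Sigma^2+2\E^*[x'\beta\,\mathsf r(x)].
\]
Its last term is $O_p(\delta_T)$ uniformly over $\mathcal B_T$, because
$x'\beta$ is bounded and $\mathsf r\ge0$. Hence
$\|\widetilde\beta-\beta^*\|_\Sigma^2=O_p(\delta_T)$. In the same way,
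$\|\widetilde\rho-\rho_0\|_\Sigma^2=O_p(\delta_T)$.

\emph{The score.}
Both $w(x)-x'\rho_0$ and $\ES^*(x)-x'\beta^*$ are orthogonal to $x$. The
$\E^*$-mean of the fitted score therefore equals
\[
\theta+(\widetilde\rho-\rho_0)'\Sigma(\widetilde\beta-\beta^*)
-\E^*[\{w(x)-x'\widetilde\rho\}\,\mathsf r(x)]=\theta+O_p(\delta_T).
\]
One more application of part (i) proves (ii).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:minimax}}

\begin{proof}
Suppose $x_T/\delta_T\to\infty$. Reject when $|\widehat S_P|>x_T/2$ if $d<1/4$,
and when $|\widetilde\theta|>x_T/2$ if $d\ge1/4$. By Theorems~\ref{thm:lasso}(i)
and \ref{thm:upper}(ii), both worst-case error probabilities tend to zero.
Suppose instead that $x_T/\delta_T\to0$. Theorem~\ref{thm:lower} with
$a=x_T/(c\delta_T)$ gives $\mathcal E_T(x_T)\ge1-3a\to1$.
\end{proof}

\end{document}
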